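# Random pure states: the exact law of the Schmidt number and the limits of closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schmidt number $K$, the inverse purity, of a Haar-random complex pure state of a bipartite system with dimensions $2\le N\le M$. Explicit expressions for its probability density on the whole support have been available for $N\le4$. We obtain this density for all $N$ and $M$, as a sum of $N-1$ universal functions of Schläfli type whose algebraic coefficients follow from finite recursions. We then ask how simple any formula for it can be, allowing algebraic operations, exponentials, logarithms and multiple polylogarithms of depth at most $r$, composed in any order. We prove that on $1<K<2$ every such formula needs $r\ge\lfloor(N-1)/4\rfloor$. Using two theorems of Rudenko, we show that this depth suffices between any two consecutive integers. Thus the density is piecewise elementary exactly for $N\le4$, and classical polylogarithms suffice exactly for $N\le8$. We also show that the shortest linear recurrence in $a$ with polynomial coefficients for the moments $\mathbb E\{K^a\}$ has order $N$.

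## I. INTRODUCTION

Entanglement is a basic resource in quantum information, and a state drawn at random is the usual benchmark for how much of it a system holds. For a pure state of two subsystems of dimensions $N\le M$, the entanglement is encoded in the eigenvalues $\lambda_i$ of the reduced density matrix. Two of its simplest quantifiers are the purity and the Schmidt number,
$$R=\sum_{i=1}^N\lambda_i^2,\qquad K=\frac1R\in[1,N]. \tag{1}$$
The latter counts the modes that effectively take part in the entanglement, and it can be measured in optical experiments [1].

For random states, the study of the purity goes back to Lubkin [2]. Its large-$N$ behavior is described by Coulomb gas methods [3]. At finite size, Giraud found all its integer moments [4], and Forrester and Nishigaki have recently approached its cumulants through differential equations [5].

Much less is known about the probability density function (pdf) at finite size. Scott and Caves obtained it for $N=2$ [6], and Giraud for $N=3$ and $N=4$ [4]. Vivo, Pato and Oshanin [7] deduced the pdf and the moments of $K$ for $N=2,3$. For $N=M$ they also related these moments to the smallest eigenvalue of the Gaussian Unitary Ensemble (GUE), but they judged a direct calculation of the general pdf to be out of reach. To our knowledge the list of solved cases still ends at $N=4$. One would like to know whether the later formulas are merely longer, or whether formulas of the same kind cease to exist.

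In this paper we first compute the pdf $P(K)$ for all $2\le N\le M$. Apart from algebraic factors, it involves functions $W_2,\dots,W_N$ that depend on neither $N$ nor $M$. They obey a recursion of the kind found by Schläfli for volumes of non-Euclidean simplices [8].

Our main result is a lower bound on the complexity of *any* formula for $P(K)$. We admit algebraic operations, exponentials, logarithms and multiple polylogarithms, nested arbitrarily. We prove that on $k-1<K<k$, where $2\le k\le N$, the polylogarithms must have depth at least
$$r_{\min}=\left\lfloor\frac{\lceil N/2\rceil-\lceil k/2\rceil}{2}\right\rfloor , \tag{2}$$
whatever the value of $M$. Rudenko's theorems [9] then allow us to show that this depth is attained. In particular, $N=4$ is the last dimension in which the whole pdf is piecewise elementary.

The proof builds on two existing ideas. Depth is detected by commutators, as in Goncharov's approach to polylogarithms (see [9,10]). Nested expressions are removed one level at a time, in the tradition of Liouville's theorem and of its extensions to linear equations and polylogarithms [11]. We prove the version that we need. A related non-elementarity result, for a distribution arising from the sample variance of three observations, appeared recently in [12].

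The plan is the following. Section II fixes the setting and defines closed forms. In Sec. III we derive the pdf, and in Sec. IV we establish (2). Section V treats the moments of $K$, and Sec. VI gives a summary. Two technical arguments are placed in the Appendices.

## II. THE MODEL AND DEFINITIONS

Let $b=M-N$ and $\mu=NM$. For a uniformly distributed unit vector in $\mathbb C^N\otimes\mathbb C^M$, the Schmidt eigenvalues $\lambda_i\ge0$ have the joint density (see [7])
$$\frac1Z\,\delta\Big(\sum_i\lambda_i-1\Big)\triangle^2(\boldsymbol\lambda)\prod_i\lambda_i^b,\qquad Z=\frac{\prod_{j=0}^{N-1}(M-j-1)!\,(N-j)!}{(\mu-1)!}, \tag{3}$$
where $\triangle$ is the Vandermonde determinant. We write $f(R)$ for the pdf of the purity, so that $P(K)=f(1/K)/K^2$. We use the variables $R$ and $K$ interchangeably.

The multiple polylogarithms are the iterated integrals
$$I(a_1,\dots,a_n;z)=\int_{0<s_1<\dots<s_n<z}\ \prod_{i=1}^n\frac{ds_i}{s_i-a_i},$$
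taken along any path and regularized in the standard way. They obey [10]
$$dI(a_1,\dots,a_n;z)=\sum_{i=1}^n I(a_1,\dots,\widehat{a_i},\dots,a_n;z)\,\big[d\ln(a_{i+1}-a_i)-d\ln(a_i-a_{i-1})\big]. \tag{4}$$
Here the hat marks an omitted letter, $a_0=0$, $a_{n+1}=z$, and $d\ln0$ is read as $0$.

The *weight* is $n$, and the *depth* is the number of letters $a_i$ that do not vanish identically. Depth $0$ gives powers of $\ln z$. Depth $1$ gives, up to logarithms, the classical polylogarithms $\mathrm{Li}_n(z)=-I(1,0,\dots,0;z)$.

We say that a function has a *closed form of depth $r$* if it is built from $R$ and complex constants by finitely many of the following steps:

- applying an arithmetic operation, or solving a polynomial equation;
- taking an exponential or a logarithm;
- evaluating a multiple polylogarithm of any weight and of depth at most $r$.

Each step may use any functions obtained before it. The closed forms of depth $0$ are precisely the elementary functions in the sense of Liouville.

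## III. PDF OF $K$ FOR ARBITRARY $N$ AND $M$

### A. Reduction to flat simplices

As in [7], we release the trace and insert a Gaussian weight. For $t>0$, homogeneity gives
$$g(t):=\int_{\mathbb R_+^N}\delta\Big(t-\sum_i x_i\Big)\triangle^2(\mathbf x)\prod_i x_i^be^{-x_i^2}dx_i=Z\,t^{\mu-1}\int f(R)\,e^{-t^2R}\,dR. \tag{5}$$
Let $m_j(p)=\int_0^\infty x^je^{-px-x^2}dx$. Integration by parts yields
$$2m_{j+1}=-p\,m_j+j\,m_{j-1}+\delta_{j,0}. \tag{6}$$
By Andréief's identity and (6),
$$\int_0^\infty e^{-pt}g(t)\,dt=N!\,\det[m_{b+i+j}]_{i,j=0}^{N-1}=\sum_{k=0}^NQ_k(p)\,m_0(p)^k. \tag{7}$$
The $Q_k$ are polynomials with rational coefficients and degree at most $\mu-N$. If both $p$ and $m_0$ are counted as odd, then $m_j$ has the parity of $j+1$. Hence $Q_k$ has the parity of $\mu-k$.

The power $m_0^k$ is the Laplace transform of
$$g_k(t)=\int_{\mathbb R_+^k}\delta\Big(t-\sum_i x_i\Big)e^{-|\mathbf x|^2}d\mathbf x=t^{k-1}\int V_k(R)\,e^{-t^2R}\,dR, \tag{8}$$
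where $V_k$ is the unnormalized distribution of $\sum\lambda_i^2$ on the flat simplex with $k$ vertices. The identity $\partial_pm_0^k=\frac k2(p\,m_0^k-m_0^{k-1})$ becomes, for $t>0$,
$$\partial_tg_k=g_{k-1}-\frac{2t}{k}\,g_k,\qquad g_0=0. \tag{9}$$
We invert (7) as $g=\sum_kQ_k(\partial_t)g_k$ and remove the derivatives with (9). This gives
$$g(t)=\sum_{k=1}^N\sum_jh_{k,j}\,t^jg_k(t), \tag{10}$$
where the $h_{k,j}$ are rational, $0\le j\le\mu-N$, and $j\equiv\mu-k\pmod2$.

For $m\equiv k-1\pmod 2$, let $A_k^{(m)}$ be the distribution supported on $R\ge1/k$ such that
$$\int A_k^{(m)}(R)\,e^{-t^2R}\,dR=t^{-m}g_k(t).$$
Thus $A_k^{(k-1)}=V_k$, and the others follow from $A_k^{(m)}=\partial_RA_k^{(m+2)}$. Comparing (5) and (10), we find
$$f(R)=\frac1Z\sum_{k,j}h_{k,j}\,A_k^{(\mu-1-j)}(R), \tag{11}$$
in which every superscript is positive.

Multiplication by $R$ acts on the transform as $-(2t)^{-1}\partial_t$. Hence (9) implies
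$$m\,A_k^{(m+2)}=2\Big(R-\frac1k\Big)A_k^{(m)}+A_{k-1}^{(m+1)}. \tag{12}$$
This recursion reduces (11), with polynomial coefficients, to the terms $A_k^{(1)}$ with $k$ even and $A_k^{(2)}$ with $k$ odd. The terms with $k=1$ vanish for $R<1$.

### B. The universal functions

Define $W_k=0$ for $K>k$. For $K<k$, define it by
$$A_k^{(1)}=\frac{\pi^{k/2-1}}{\sqrt{kR-1}}\,W_k\quad(k\text{ even}),\qquad A_k^{(2)}=\frac{\pi^{(k-1)/2}}{\sqrt k}\,W_k\quad(k\text{ odd}). \tag{13}$$
For $R<1/(k-1)$ the sphere $\sum\lambda_i^2=R$ lies inside the simplex, so that
$$V_k=\frac{\pi^{(k-1)/2}}{\sqrt k\;\Gamma(\frac{k-1}2)}\Big(R-\frac1k\Big)_+^{(k-3)/2}.$$
It follows that $W_k=1$ for $k-1<K<k$.

Next we use (12) with $m=0$ for odd $k$, and with $m=-1$ for even $k$. On $R>1/k$ this gives, respectively,
$$dW_k=-\frac{k^{3/2}\,W_{k-1}\,dR}{2\pi(kR-1)\sqrt{(k-1)R-1}},\qquad dW_k=-\frac{k\,dW_{k-1}}{2\sqrt{(k-1)(kR-1)}}. \tag{14}$$
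The second relation is an identity of measures. The unit jump of $W_{k-1}$ at $K=k-1$ therefore produces a jump $-k/2$ in $W_k$.

To integrate (14), we insert the first relation into the second and introduce angles $\phi_k$, $k\ge3$, by
$$\cos\phi_k=\sqrt{\frac{K}{(k-1)(k-K)}}\quad(k\text{ odd}),\qquad\cos\phi_k=\frac1{k-1-K}\quad(k\text{ even}). \tag{15}$$
For $1<K<k-1$ we arrive at
$$W_k(K)=\begin{cases}\displaystyle1-\frac k\pi\int_{k-1}^KW_{k-1}\,d\phi_k,&k\text{ odd},\\[3mm]\displaystyle1-\frac k2+\frac{k(k-1)}{4\pi}\int_{k-2}^KW_{k-2}\,d\phi_k,&k\text{ even},\end{cases} \tag{16}$$
where the last integral is absent when $K>k-2$. On $1<K<2$, for example,
$$W_2=1,\qquad W_3=1-\frac{3\phi_3}\pi,\qquad W_4=\frac{3\phi_4}\pi-1.$$

### C. General expression and examples

Collecting these relations, we have proved the following.

**Result 1.** *For all $2\le N\le M$ and non-integer $K\in(1,N)$,*
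$$P(K)=\frac1{K^2}\sum_{k=2}^Nc_k(1/K)\,W_k(K). \tag{17}$$
*Each $c_k(R)$ is the prefactor of $W_k$ in (13) times a polynomial with rational coefficients. The polynomials are produced by the finite recursions (6), (9) and (12).*

For $N-1<K<N$, Eq. (17) reduces to $f=c_N$. Since the density is positive there, $c_N\not\equiv0$.

For $N=M=3$ the procedure gives $g=\frac32\big[g_3-\frac18(t^3+3t)g_2-\frac18t^2g_1\big]$, and hence
$$f=\frac{140\pi}{9\sqrt3}(3R-1)^3\,W_3-\frac{70}3(1-R)(9R-5)\sqrt{2R-1}\;W_2 .$$

For $N=M=5$, the first new case, it gives $g=\frac{135}4\big[g_5+\sum_{k\le4}u_kg_k\big]$ with
$$\begin{aligned}u_4&=-(t^7-50t^5+2180t^3+27480t)/(2^{14}\cdot3),\\u_3&=(4096t^8+174423t^6+13536504t^4+14562180t^2-114929280)/(2^{13}3^{10}),\\u_2&=(2048t^7+90909t^5+5860980t^3+5399460t)/(2^{12}3^9),\\u_1&=(256t^6+11253t^4+696330t^2)/(2^{11}3^8).\end{aligned}$$
Here $c_5\propto(R-1/5)^{11}$, and for $1<K<2$ the pdf contains the integral $\int\phi_4\,d\phi_5$. We show next that no rearrangement can make it elementary.

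## IV. CLOSED FORMS FOR THE PDF OF $K$

Throughout this section we fix an interval $k-1<K<k$ and put
$$d=\lceil N/2\rceil-\lceil k/2\rceil .$$
We first expand the pdf in iterated integrals. We then isolate a property shared by all polylogarithms of a given depth, and finally compare the two.

### A. Expansion in iterated integrals

Let $L_0$ be the field of algebraic functions of $R$. For a word of algebraic differential forms, define
$$[\alpha_1\cdots\alpha_n]=\int_{R_0}^R[\alpha_1\cdots\alpha_{n-1}]\,\alpha_n,\qquad[\ ]=1,$$
where $R_0$ is a regular point. We use the following independence theorem [13].

*If no nontrivial constant combination of a family of algebraic forms is the differential of an algebraic function, then the iterated integrals of all words in these forms are linearly independent over $L_0$.*

The hypothesis holds for any linearly independent family in the span of the forms $d\ln u$, $u\in L_0^\times$. Indeed, such forms have only simple poles, whereas the differential of a nonconstant algebraic function has a multiple pole.

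The $d\phi_j$ belong to this span because $e^{i\phi_j}$ is algebraic. Moreover, $d\phi_j/dR$ is a rational function times $\sqrt{(j-1)R-1}$ for odd $j$, and times $\sqrt{(jR-1)((j-2)R-1)}$ for even $j$. These radicands are distinct and square-free, so the $d\phi_j$ are linearly independent.

Let $k_0=2\lceil k/2\rceil$. On our interval $W_{k_0}$ is a nonzero constant: it equals $1$ if $k$ is even, and $1-k_0/2$ with $k_0\ge4$ if $k$ is odd. For $d\ge1$ set
$$(\alpha_1,\dots,\alpha_d)=(d\phi_{k_0+2},\,d\phi_{k_0+4},\dots,d\phi_{k_0+2d-2},\,d\phi_N).$$
Equations (16) and (17) then give
$$f=\kappa\,c_N\,[\alpha_1\cdots\alpha_d]+\text{other words with coefficients in }L_0, \tag{18}$$
with a constant $\kappa\ne0$. No other term contributes to the displayed word, because the letter $d\phi_N$ occurs only in $W_N$. In every word of (18), the indices of the letters increase.

### B. Differential systems for polylogarithms

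Let $L$ be a differential field with constants $\mathbb C$, and let a prime denote its derivation. By an *$r$-system over $L$* we mean an equation
$$Y'=\sum_aB_a\frac{u_a'}{u_a}\,Y,\qquad u_a\in L^\times, \tag{19}$$
with finitely many constant, strictly upper triangular matrices $B_a$, which satisfies two conditions.

**(i)** The product of any $r+1$ commutators $[B_a,B_{a'}]$ vanishes.

**(ii)** The form $\Omega=\sum_aB_a\,d\ln u_a$ satisfies $\Omega\wedge\Omega=0$, where $d$ is the Kähler differential of $L$ over $\mathbb C$. Equivalently, the matrices $\Omega(\partial)=\sum_aB_a\,\partial u_a/u_a$ commute with one another as $\partial$ ranges over all $\mathbb C$-derivations of $L$.

Both conditions survive direct sums and field extensions.

Consider a multiple polylogarithm of depth at most $r$ with arguments in $L$. Label its subwords by the set of nonzero letters retained and by the lengths of the runs of zeros. We claim that Eq. (4), applied to all subwords, is an $r$-system.

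To check (i), note that the deletions of a zero from a given run telescope to a single term. The operators that shorten different runs commute. Hence a commutator $[B_a,B_{a'}]$ always removes a nonzero letter, and a product of $r+1$ of them vanishes.

To check (ii), consider the deletion of two letters in either order. For nonadjacent letters the two wedge products cancel. For adjacent letters, their sum consists of two expressions of the form
$$\omega_{ij}\wedge\omega_{jl}+\omega_{jl}\wedge\omega_{li}+\omega_{li}\wedge\omega_{ij},\qquad\omega_{ij}=d\ln(a_i-a_j).$$
Each of these vanishes identically, also when some of the points coincide.

A closed form may contain polylogarithms whose arguments are themselves transcendental. In Appendix A we prove that such nesting is of no help.

**Lemma.** *If $f$ has a closed form of depth $r$ on some subinterval, then there is an $r$-system over $L_0$ such that $f\in L_0(Y)$ for every invertible solution $Y$.*

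Here $L_0(Y)$ denotes the field generated over $L_0$ by the entries of $Y$.

### C. The lower bound

Suppose that $f$ has a closed form of depth $r$, where $2r+2\le d$. Take the system supplied by the Lemma. Extend $d\phi_3,\dots,d\phi_N$ to a basis $\{\beta\}$ of the space that they span together with the forms $d\ln u_a$.

The system now reads $dY=\sum_\beta B_\beta\,\beta\,Y$, where each $B_\beta$ is a linear combination of the $B_a$. It is solved by the finite sum
$$Y=\sum_{n\ge0}\ \sum_{\beta_1,\dots,\beta_n}B_{\beta_n}\cdots B_{\beta_1}\,[\beta_1\cdots\beta_n]. \tag{20}$$

Let $D_j$ be the $L_0$-linear map that deletes the first letter of a word if that letter is $\alpha_j$, and annihilates the word otherwise. It is well defined by the independence theorem. It is a derivation, because iterated integrals multiply by shuffling. It therefore extends to the field of fractions. Form the derivation
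$$\mathcal D=\Big[\cdots\big[[D_1,D_2],[D_3,D_4]\big],\dots,[D_{2r+1},D_{2r+2}]\Big],$$
which for $r=0$ is just $[D_1,D_2]$.

From (20) we have $D_jY=YB_{\alpha_j}$. Hence $\mathcal DY$ is $Y$ times a sum of products of $r+1$ commutators, and it vanishes by (i). The Lemma then gives
$$\mathcal Df=0. \tag{21}$$

On the other hand, $\mathcal D$ is a signed sum of products of $D_1,\dots,D_{2r+2}$ in distinct orders, one of which is $D_{2r+2}\cdots D_1$. Since the indices increase along every word of (18), only this product acts nontrivially on $f$. It sends distinct surviving words to distinct words. Consequently
$$\mathcal Df=\pm\kappa\,c_N\,[\alpha_{2r+3}\cdots\alpha_d]+\text{other words}\ne0,$$
which contradicts (21). Every closed form must therefore have $2r+2>d$, that is, $r\ge\lfloor d/2\rfloor$.

### D. Sharpness

All words in (18) have length at most $d$. For $d\le1$ they are constants or angles, and $f$ is elementary. For $d\ge2$ we show in Appendix B that they are analytic continuations of combinations of volumes of hyperbolic orthoschemes. By Rudenko's theorems they then have depth at most $\lfloor d/2\rfloor$. This completes the proof of (2).

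**Result 2.** *Let $2\le k\le N\le M$. On the interval $k-1<K<k$, and on each of its subintervals, $P(K)$ has a closed form of depth $r$ if and only if $r\ge r_{\min}$, with $r_{\min}$ given by (2).*

The most demanding interval is $1<K<2$, where $r_{\min}=\lfloor(N-1)/4\rfloor$:

| Dimension | Necessary and sufficient for the whole pdf |
|---|---|
| $2\le N\le4$ | elementary functions |
| $5\le N\le8$ | classical polylogarithms |
| $4r+1\le N\le4r+4$, $r\ge2$ | multiple polylogarithms of depth $r$ |

The proofs used only that the weight in (3) is a nonzero homogeneous polynomial, nonnegative on the simplex. The form of the right-hand side of (7) holds for any such weight, with $\mu-N$ equal to its degree.

Results 1 and 2 therefore also hold for quaternionic states, whose weight is $\triangle^4\prod\lambda_i^{2b+1}$. They hold as well for the constant weight. In that case $R$ is Greenwood's statistic, the sum of the squares of $N$ uniform spacings, whose exact law is classical for $N\le4$ [14].

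## V. MOMENTS OF $K$

### A. The order of the recurrence

For $N=2$, the moment $\mathbb E\{K^a\}$ is a Gauss hypergeometric function [7], so it obeys a recurrence of order two in $a$. For general $N$, Eq. (5) gives, when $\operatorname{Re}a$ is large,
$$\tfrac12Z\,\Gamma(a)\,\mathbb E\{K^a\}=\int_0^\infty t^{2a-\mu}g(t)\,dt=\sum_{k,j}h_{k,j}\,G_k(2a-\mu+j), \tag{22}$$
where $G_k(\sigma)=\int_0^\infty t^\sigma g_k\,dt$. By (9),
$$G_k(\sigma+1)=\frac k2\big[\sigma\,G_k(\sigma-1)+G_{k-1}(\sigma)\big].$$
Because of the parity rule in (10), all the shifts $a\to a+n$, $n\ge0$, of (22) lie in the span of $N$ functions over $\mathbb C(a)$, one for each $k$. Any $N+1$ consecutive moments are thus linearly related. The relation extends to all $a$ by analyticity.

To see that no shorter relation exists, we first show that $P$, extended by zero, is nonanalytic at each of the points $K=1,\dots,N$. This is clear at the two ends.

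For $1<k<N$, continue the functions $W_j$ from $K>k$ around the point $K=k$, and subtract them from their true values on $K<k$. The differences obey the differential form of (16). Their lowest nonzero component of even index has index $k_0$ and is constant. There are two cases.

- If $k_0<N$, the resulting difference of densities has the form (18), and so is nonzero.
- If $k_0=N$, it equals $c_{N-1}-\frac N2c_N$. This is nonzero because $c_{N-1}$ is a polynomial and $c_N$ is not a rational function.

Now suppose that $\sum_{n=0}^mq_n(a)\,\mathbb E\{K^{a+n}\}=0$ for all $a$, with polynomials $q_n$ that are not all zero. Then, in the sense of distributions,
$$\sum_{n=0}^mq_n(-\partial_KK)\,\big[K^nP(K)\big]=0 .$$
The leading coefficient of this differential equation is a power of $K$ times a nonzero polynomial of degree at most $m$. Solutions are analytic wherever that coefficient does not vanish, so $m\ge N$.

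**Result 3.** *For $2\le N\le M$, the shortest homogeneous linear recurrence in $a$ with polynomial coefficients satisfied by $\mathbb E\{K^a\}$ has order exactly $N$.*

### B. Moments of integer order $1\le a<\mu/2$

Equations (7) and (22) imply
$$\mathbb E\{K^a\}=\frac{2}{Z\,\Gamma(a)\Gamma(\mu-2a)}\int_0^\infty p^{\mu-2a-1}\sum_kQ_k(p)\,m_0(p)^k\,dp .$$
For $N=M$ this is the GUE representation of [7]. The integrand is a rational combination of terms $p^jm_0^k$ with $j+k$ odd. The identity
$$\partial_p\big(p^{j-1}m_0^k\big)=(j-1)\,p^{j-2}m_0^k+\tfrac k2\,p^jm_0^k-\tfrac k2\,p^{j-1}m_0^{k-1}$$
reduces it to a total derivative plus terms $m_0^k$ with $k$ odd.

The boundary term at $p=0$ involves only even powers of $m_0(0)=\sqrt\pi/2$. At infinity, $m_0\sim1/p$ has an expansion in powers of $1/p$ with rational coefficients. The term $m_0^1$ would produce an uncompensated logarithm, so it is absent, and the boundary term at infinity is rational.

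Hence, for every $M\ge N$, these moments, and in particular the mean Schmidt number, are rational linear combinations of the same $N$ numbers:
$$\pi^j\quad(0\le j\le N/2),\qquad\int_0^\infty m_0(p)^k\,dp\quad(k\text{ odd},\ 3\le k\le N).$$

## VI. CONCLUSIONS

We have obtained the pdf of the Schmidt number, and hence of the purity, for complex random pure states of all dimensions $2\le N\le M$. The dimension $M$ affects only polynomial coefficients. The transcendental part is universal, and its polylogarithmic depth increases by one each time $N$ increases by four. The sequence of elementary formulas of [4,6,7] therefore cannot be continued to $N=5$, and classical polylogarithms cannot carry it to $N=9$. Likewise, the second-order recurrence for the moments at $N=2$ becomes one of order exactly $N$.

Real states are not covered by these results, since their weight contains $|\triangle|$ and is not a polynomial.

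## APPENDIX A: REMOVAL OF NESTED ARGUMENTS

Here we prove the Lemma of Sec. IV B. The idea is to send the constant of integration of the last adjoined function to infinity.

**Preliminaries.** We use two standard facts [15, Ch. 1].

- A linear system over a differential field $L$ with constants $\mathbb C$ has a Picard–Vessiot field $E=L(Y)$, unique up to isomorphism. It is generated by an invertible solution $Y$ and has constants $\mathbb C$.
- An element of $E$ that satisfies a homogeneous linear differential equation over $L$ belongs to $L[Y,1/\det Y]$.

For the system (19), $\det Y$ is constant.

By a *module* we mean a finite-dimensional vector space with a derivation that obeys the Leibniz rule. It is *trivial* if it has a basis of elements with zero derivative. Submodules and quotients of trivial modules are trivial. The two facts above have the following consequence.

**(T)** *Let $E$ be the Picard–Vessiot field of an $r$-system over $L$, and let $\mathcal V\subset E$ be a module over $L$. If the system has an invertible solution $Y_F$ in a differential field $F\supset L$, possibly with new constants, then $F\otimes_L\mathcal V$ is trivial.*

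Indeed, $\mathcal V$ is a subquotient of the module of polynomials of bounded degree in a matrix $X$ of indeterminates that obeys the system. Over $F$, this module has a basis of monomials in the entries of $Y_F^{-1}X$, and these have zero derivative.

Let $\mathcal N$ be the span over $L_0$ of $f$ and its derivatives. Every nonzero submodule $\mathcal N_1$ of $\mathcal N$ contains $1$. To see this, list the words in the $d\phi_j$ in order of length. Choose an element of $\mathcal N_1$ whose last word comes as early as possible, and normalize the coefficient of that word to $1$. Its derivative lies in $\mathcal N_1$ and involves only earlier words, so it vanishes. The element is therefore a nonzero constant.

**The induction.** A closed form of depth $r$ places $f$ in the top field of a tower $L_0\subset L_1\subset\dots\subset L_n$ with constants $\mathbb C$. Each $L_{i+1}$ is the algebraic closure of $L_i(t)$, where $t$ is transcendental over $L_i$ and is of one of two kinds:

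**(a)** $t=e^v$ with $v\in L_i$;

**(b)** $t$ is a multiple polylogarithm of depth at most $r$ with arguments in $L_i$, and its proper subwords already lie in $L_i$, so that $t'\in L_i$.

Logarithms fall under (b), and the condition on subwords is met by adjoining them first. We prove the following by descending induction on $i$.

**(S$_i$)** *There are an $r$-system over $L_i$, with Picard–Vessiot field $E_i$, and an $L_0$-linear map $h:\mathcal N\to E_i$ that commutes with differentiation and satisfies $h(1)=1$.*

For $i=n$, take the zero system and the inclusion. Now assume (S$_{i+1}$), with system (19), and write $L=L_i$.

*Step 1: expansion at $t=\infty$.* Since $L$ is algebraically closed, $L_{i+1}$ embeds in the field of Puiseux series in $1/t$ over $L$. The derivation becomes $\partial+(t'/t)\theta$, where $\partial$ differentiates the coefficients and $\theta=t\,\partial/\partial t$. For a suitable $s=t^{-1/q}$,
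$$u_a=\bar u_a\,t^{\nu_a}\big(1+O(s)\big),\qquad\bar u_a\in L^\times,\quad\nu_a\in\mathbb Q .$$
Put $C=\sum_a\nu_aB_a$, which is nilpotent, and $\bar\Omega=\sum_aB_a\,d\ln\bar u_a$.

Extend any two $\mathbb C$-derivations of $L$ coefficientwise, and take the terms of order $s^0$ in (ii). This shows that $\bar\Omega$ satisfies (ii). Its matrices are unchanged, so it defines an $r$-system over $L$.

*Step 2: a gauge transformation.* We have $\Omega(\theta)=C+O(s)$. Since $\operatorname{ad}C$ is nilpotent, the equation
$$\theta H=\Omega(\theta)H-HC$$
can be solved order by order for a power series $H=1+O(s)$ over $L$. Set
$$U=H^{-1}\Omega(\partial)H-H^{-1}\partial H=\sum_{j\ge0}U_js^j .$$

By (ii), the operators $\theta-\Omega(\theta)$ and $\partial-\Omega(\partial)$ commute. Conjugating by $H$ gives $\theta U=[C,U]$, that is,
$$(j/q+\operatorname{ad}C)\,U_j=0 .$$
Hence $U_j=0$ for $j>0$, and $U=U_0=\bar\Omega(\partial)$ commutes with $C$. The substitution $Y=H\tilde Y$ therefore turns (19) into
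$$\tilde Y'=\big(\bar\Omega(\partial)+(t'/t)\,C\big)\tilde Y. \tag{A1}$$

*Step 3: extraction of a constant term.* In case (a), let $E_i$ be the Picard–Vessiot field over $L$ of $\bar\Omega$. In case (b), use the direct sum of $\bar\Omega$ and the $r$-system satisfied by $t$ and its subwords. Then $E_i$ contains an element $t_0$ with $t_0'=t'$.

Let $F$ be the field of Puiseux series in the formal variable $1/t$ over $E_i$, with derivation $\partial+(t'/t)\theta$. We need an element $\ell\in F$ with $\ell'=t'/t$. We also need an $E_i$-linear map $\Pi:F\to E_i$ that commutes with differentiation and fixes $1$.

- In case (a), take $\ell=v$, and let $\Pi$ be the coefficient of $t^0$.
- In case (b), the element $c=t-t_0$ has zero derivative. Take $\ell=-\ln(1-t_0/t)$, understood as a power series in $1/t$. Let $\Pi$ be the coefficient of $c^0$ after re-expansion in $1/c$.

If $\bar Y$ is an invertible solution of the system $\bar\Omega$ in $E_i$, then (A1) shows that $He^{\ell C}\bar Y$ is an invertible solution of (19) in $F$.

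Apply (T) to the span $\mathcal V$ of $h(\mathcal N)$ over $L_{i+1}$. The module $F\otimes\mathcal V$ has a basis with zero derivatives, which we may choose to contain $1$. Compose $h$ with the coordinate along this basis element, and then with $\Pi$. The resulting map $\mathcal N\to E_i$ proves (S$_i$).

**End of the proof.** In (S$_0$), the kernel of $h$ is a submodule that does not contain $1$, so it is zero. Thus $\mathcal N\cong h(\mathcal N)\subset E_0$.

Let $Y$ be any invertible analytic solution of the system, and put $F=L_0(Y)$. By (T), $F\otimes\mathcal N$ has a basis with zero derivatives. Multiplication of functions sends this basis to constants, and therefore sends $1\otimes f$ into $F$. Hence $f\in L_0(Y)$. ∎

## APPENDIX B: HYPERBOLIC ORTHOSCHEMES

An orthoscheme is a simplex that has a chain of mutually orthogonal edges joining all its vertices. We use two theorems of Rudenko [9]. They enter only the sufficiency part of Result 2.

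**(R1)** The volume of a hyperbolic orthoscheme of dimension $2m-1$ is a constant times the real period of a combination of multiple polylogarithms of weight $m$, with arguments algebraic in its Gram matrix. In particular, it is locally a polynomial in multiple polylogarithms of weight at most $m$ with such arguments, and in their complex conjugates.

**(R2)** Every multiple polylogarithm of weight $m\ge2$ is a linear combination of multiple polylogarithms of depth at most $\lfloor m/2\rfloor$ and of products of polylogarithms of lower weight. The new arguments are algebraic in the original ones.

For three points $x,y,z$ of the real projective line, define
$$\omega(x,y,z)=d\arctan\sqrt{\frac{(y-x)(R-z)}{(z-y)(R-x)}} .$$
This form is invariant under Möbius maps applied to $x,y,z,R$ together, and reversing the three points changes at most its sign. By (14), up to nonzero constants,
$$d\phi_j\propto\omega\Big(\tfrac1{j-2},\tfrac1{j-1},\tfrac1j\Big)\quad(j\text{ even}),\qquad d\phi_j\propto\omega\Big(\tfrac1{j-1},\tfrac1j,\infty\Big)\quad(j\text{ odd}).$$
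Every word of length $m$ in (18) is thus proportional to
$$\big[\omega(p_0,p_1,p_2)\,\omega(p_2,p_3,p_4)\cdots\omega(p_{2m-2},p_{2m-1},p_{2m})\big], \tag{B1}$$
where $p_0>p_1>\cdots$, except that $p_{2m}$ may be $\infty$. The map $\rho=1/(p_0-R)$ sends $p_{2m},\dots,p_1$ to points $\rho_0<\dots<\rho_{2m-1}$, and it sends $p_0$ to $\infty$.

For $\rho>\rho_{2m-1}$, take the Klein model of hyperbolic space in the ball of squared radius $\rho-\rho_0$. Consider in it the orthoscheme with vertices
$$v_j=\sum_{i=1}^j\sqrt{\rho_i-\rho_{i-1}}\;e_i,\qquad0\le j\le2m-1 .$$
The facets through the origin $v_0$ meet at angles that do not depend on $\rho$. The remaining facet is orthogonal to all of them except the one opposite $v_1$. Hence only one dihedral angle varies. It is the angle at $v_2$ of the right triangle $v_0v_1v_2$, and its tangent is
$$\frac{\tanh|v_0v_1|}{\sinh|v_1v_2|}=\sqrt{\frac{(\rho_1-\rho_0)(\rho-\rho_2)}{(\rho_2-\rho_1)(\rho-\rho_0)}} .$$
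The face carrying this angle has vertices $v_2,\dots,v_{2m-1}$. It is the orthoscheme of the same kind built from $\rho_2,\dots,\rho_{2m-1}$.

Schläfli's formula [8] states that the differential of the volume of a hyperbolic $n$-simplex is $-1/(n-1)$ times the sum, over faces of codimension two, of the volume of the face times the differential of its dihedral angle. Here it reads
$$d\,\mathrm{Vol}_{2m-1}=-\frac{1}{2m-2}\,\mathrm{Vol}_{2m-3}\ \omega(\rho_0,\rho_1,\rho_2).$$
The recursion ends with the length
$$\mathrm{Vol}_1=\operatorname{artanh}\sqrt{\frac{\rho_{2m-1}-\rho_{2m-2}}{\rho-\rho_{2m-2}}},$$
whose differential is proportional to $\omega(\rho_{2m-2},\rho_{2m-1},\infty)$.

Consequently $\mathrm{Vol}_{2m-1}$ is a nonzero multiple of (B1), plus a constant combination of shorter words of the same form. This remains true after analytic continuation in $R$ to our interval.

For real $\rho$, the complex conjugate of a polylogarithm with algebraic arguments is again a function of that kind. By (R1) and induction on $m$, the word (B1) is therefore a polynomial in multiple polylogarithms of weight at most $m$ with algebraic arguments. Since $m\le d$, repeated use of (R2) brings the depth down to at most $\lfloor d/2\rfloor$. ∎
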